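# Testing independence and goodness-of-fit jointly for functional linear models with few residual degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of whether a functional regression is linear with an independent error usually rely on residuals that approximate the errors. We show that this approximation is unnecessary. Suppose that the slope is expanded in $p$ basis functions, leaving $\nu=n-p$ residual degrees of freedom. We construct a test and give a conservative finite sample bound on its size, conditionally on arbitrary predictors, for errors with a finite fourth moment. For the power results, the predictor is assumed to have independent continuous scores with bounded eighth moments, as nondegenerate Gaussian processes do. The test is then consistent whenever $p$ and $\nu$ diverge, however slowly. This holds against every alternative whose deviation from the linear predictor has an exponential moment, uniformly over slopes in the span with bounded signal variance. Among tests valid conditionally on the predictors, $\nu\to\infty$ is necessary, and our rate $\nu^{-1/2}$ against Gaussian location-scale alternatives is optimal. In contrast, for Gaussian predictors, no test based only on predictors and residuals is consistent against all these alternatives unless $\nu=n^{1-o(1)}$.

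**Keywords** Functional linear model · Goodness-of-fit · Independence test · Many regressors · Residual degrees of freedom

## 1 Introduction

Curves, spectra and images are often related to a scalar outcome through the model

$$Y=m(X)+\varepsilon, \tag{1}$$

where $X$ is a random element of $L^2([0,1])$, $\mathrm E(\varepsilon\mid X)=0$, and $X$ and $Y$ are centered. Much of the inference for (1) rests on the hypothesis

$$H_0:\quad X\perp\varepsilon\quad\text{and}\quad m=\langle\cdot,\beta\rangle\ \text{ for some slope }\beta. \tag{2}$$

Linearity alone has been tested by Patilea et al. (2012) and Cuesta-Albertos et al. (2019), among others. For vector predictors, Sen and Sen (2014) tested both parts of (2) by measuring the dependence between predictors and residuals. Lai et al. (2020) carried this approach to functional predictors, using the generalized distance covariance. They obtained a null limit when the slope estimator has a root-$n$ expansion, and a consistent test under conditions that make the estimator consistent. Both papers start from the premise that the errors must be estimated accurately before their independence can be tested.

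This premise is costly for functional data. A rough slope needs many basis functions, and residuals stop resembling errors when their number $p$ is large. The empirical distribution of the residuals can be dominated by bias once $p^2/n\to\infty$ (Mammen 1996). Recent model checks allow $p$ to diverge slowly (Tan et al. 2022; Hu et al. 2026), or debias a kernel statistic computed from estimated residuals (Wornbard et al. 2026). For the particular alternative of heteroscedasticity, Li and Yao (2019) allow $p/n$ to tend to a constant below one. We know of no omnibus test of (2) with proved power when $p/n\to1$. In that regime the average squared correlation between a residual and its error is $(n-p)/n$, which tends to zero.

In this paper we determine how large $p$ can be. We express (2) through moment conditions that are linear in the error, so that nonlinear functions are applied only to observed quantities. Write $\nu=n-p$. The results are as follows.

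(i) The size of the proposed test is controlled conditionally on arbitrary predictors, for all slopes in the span and all errors with bounded kurtosis.

(ii) For predictors with independent continuous scores and bounded eighth moments, the test is consistent as soon as $p,\nu\to\infty$. The alternatives need an exponential moment and bounded signal variance.

(iii) For such predictors, no conditionally valid test is consistent against all these alternatives if $\nu$ stays bounded. The optimal detection rate for Gaussian location-scale alternatives is $\nu^{-1/2}$, and the test attains it.

(iv) For Gaussian predictors and each even $k$, there is a dependence in the $k$th conditional moment that every residual-based test misses when $\nu=o(n^{1-1/k})$. The proposed test detects it.

Thus replacing the responses by residuals can destroy the information needed to check the model.

Section 2 introduces the test and its properties. Section 3 gives the lower bounds, and Section 4 discusses limitations. The proofs are in the Appendix.

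## 2 Test procedure and asymptotic properties

We first define a measure of dependence, and then estimate it with few residual degrees of freedom.

### 2.1 A covariance that is linear in the error

Let $h$ be a kernel on $L^2([0,1])$ with reproducing kernel Hilbert space $\mathcal H$, complexified when needed, and put $\phi(x)=h(x,\cdot)$.

**C1:** The kernel $h$ is continuous, positive definite and characteristic, and $h(x,x)=1$.

Being characteristic is equivalent to the semimetric $2-2h$ having strong negative type (Sejdinovic et al. 2013). It implies that an integrable function $\zeta$ with $\mathrm E\zeta(X)=0$ and $\mathrm E[\zeta(X)\phi(X)]=0$ vanishes almost surely. The Gaussian kernel satisfies C1 (Wynne and Duncan 2022).

Let $w$ be the equal mixture of a point mass at zero and $N(0,1)$. Its characteristic function is $\ell(u)=(1+e^{-u^2/2})/2$. Given a decomposition $Y=\mu(X)+U$ and an independent copy $(X',Y',U')$, define

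$$D(t)=\mathrm E\big[(U-U')e^{\mathrm it(Y+Y')}\phi(X)\big],\qquad \vartheta(\mu,U)=\int\|D(t)\|^2\,w(dt). \tag{3}$$

**Theorem 1** *Suppose that* C1 *holds and $\mathrm E|U|<\infty$.*

*(a) If $U\perp X$, then $\vartheta(\mu,U)=0$ for every $\mu$.*

*(b) If $U$ is not independent of $X$ and $\mathrm Ee^{a|U|}<\infty$ for some $a>0$, then for every $R<\infty$,*

$$\inf\{\vartheta(\mu,U):\mathrm E\mu(X)^2\le R\}>0.$$

**Remark 1** The proof recovers a characteristic function from its logarithmic derivative. This device is classical in characterization problems (Kagan et al. 1973) and in measurement error models (Kotlarski 1967; Li and Vuong 1998). Some condition on $U$ is needed in (b). Let $f$ be an even Schwartz density whose characteristic function vanishes outside $[-1,1]$. By (7) below, conditional densities $f(u)(1\pm\cos3u)$ give $\vartheta=0$.

### 2.2 Test statistic and asymptotic properties

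Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Choose functions $e_1,e_2,\dots$ and put $S_p=\operatorname{span}(e_1,\dots,e_p)$, where $p<n$. Let $M$ be the orthogonal projector onto the complement of the column space of the matrix $(\langle X_i,e_j\rangle)_{i\le n,j\le p}$. Define

$$r=M\mathbf Y,\qquad \gamma_i=M_{ii},\qquad \nu=\operatorname{tr}M\ge n-p,$$

where $\mathbf Y=(Y_1,\dots,Y_n)^\top$. We write $|\cdot|$ for the Euclidean norm. With $W_{ij}=r_i\gamma_j-r_j\gamma_i$, estimate $D$ by

$$D_n(t)=\frac1{\nu^2}\sum_{i,j}^nW_{ij}\,e^{\mathrm it(Y_i+Y_j)}\phi(X_i). \tag{4}$$

The test statistic is

$$T_n=\int\|D_n(t)\|^2w(dt)=\frac1{\nu^4}\sum_{i,j,q,s}^nW_{ij}W_{qs}\,h(X_i,X_q)\,\ell(Y_i+Y_j-Y_q-Y_s). \tag{5}$$

To see why (4) is reasonable, suppose that $m$ is linear with slope in $S_p$. Given the predictors, $r_ig(X_i,Y_i)$ then has the same mean as $\gamma_i\varepsilon_ig(X_i,Y_i)$ for every bounded $g$, however noisy $r_i$ is. The same identity with $g=Y_i$ underlies the leave-out variance estimator of Kline et al. (2020).

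Put

$$\hat\sigma^2=\frac{|r|^2}{\nu},\qquad V_n=1+\frac1\nu\sum_{i,j}^nM_{ij}\{1+h(X_i,X_j)\}\,\ell(Y_i-Y_j).$$

For a critical value $c>0$, we reject $H_0$ if

$$\nu T_n>c\,\hat\sigma^2V_n. \tag{6}$$

**Theorem 2** *Suppose that* C1 *and $H_0$ hold, with $\sigma^2=\mathrm E\varepsilon^2>0$ and $\kappa=\mathrm E\varepsilon^4/\sigma^4<\infty$. Let $\mu=(\langle X_i,\beta\rangle)_{i\le n}$. For all values of the predictors,*

$$\mathrm P\big(\nu T_n>c\,\hat\sigma^2V_n\mid X_1,\dots,X_n\big)\le\frac{480+8|M\mu|^2/\sigma^2}{c}+\frac{C\kappa}{\nu},$$

*where $C$ is an absolute constant. If $\beta\in S_p$, then $M\mu=0$.*

**Remark 2** No condition is placed on the leverages or the size of the slope. The proof applies to any nonzero orthogonal projector computed from the predictors, including one based on empirical principal components.

To study power, we assume the following.

**C2:** $\mathrm E\|X\|^2<\infty$, the $e_j$ span a dense subspace, and the variables $\langle X,e_j\rangle$ are linearly independent. Their Gram–Schmidt orthonormalization $\xi_1,\xi_2,\dots$ consists of independent variables with atomless laws and $\sup_j\mathrm E\xi_j^8\le K<\infty$.

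A Gaussian process with injective covariance operator satisfies C2 for every orthonormal basis. Examples are Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process. Under C2, $\nu=n-p$ almost surely.

We consider responses $Y=\langle X,\beta\rangle+U$ with slope in

$$\mathcal B_n=\Big\{\beta\in L^2([0,1]):\ \mathrm E\langle X,\beta\rangle^2\le R,\ \ \min_{b\in S_p}\mathrm E\langle X,\beta-b\rangle^2\le R/\nu\Big\},$$

where $R$ is fixed. The alternatives are of two kinds.

**C3:** The law of $(X,U)$ is fixed, $\mathrm EU=0$, $\mathrm E(UX)=0$, and $\mathrm Ee^{a|U|}<\infty$ for some $a>0$. The variable $U$ is not independent of $X$.

**C4:** $U=\delta_n\eta(X)+\{1+\delta_nv(X)\}^{1/2}Z$, where $0<\delta_n\le1$ and $Z\sim N(0,1)$ is independent of $X$. The fixed functions $\eta$ and $v$ satisfy $0\le v\le1$, $\mathrm E\eta(X)^4<\infty$, $\mathrm E\eta(X)=0$ and $\mathrm E[\eta(X)X]=0$. At least one of $\eta(X)$ and $v(X)$ is not almost surely constant.

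The orthogonality conditions say that $\langle X,\beta\rangle$ is the best linear predictor. Condition C3 allows all three kinds of alternative distinguished by Lai et al. (2020): a dependent error, a nonlinear mean, or both.

**Theorem 3** *Suppose that* C1 *and* C2 *hold, and that $p\to\infty$ and $\nu=n-p\to\infty$. Use the test* (6) *with $c=c_n\to\infty$. The following statements hold uniformly over $\beta\in\mathcal B_n$.*

*(a) Under $H_0$ with a fixed error law satisfying $0<\mathrm E\varepsilon^4<\infty$, the rejection probability tends to zero.*

*(b) Under* C3*, it tends to one if $\nu/c_n\to\infty$.*

*(c) Under* C4*, it tends to one if $\nu\delta_n^2/c_n\to\infty$.*

**Remark 3** The class $\mathcal B_n$ allows the signal to be spread evenly over all $p$ scores, with $\nu$ as small as $\log\log n$. It also contains infinite-dimensional slopes. Suppose that the $e_j$ are the covariance eigenfunctions, with decreasing eigenvalues $\lambda_j$, and that $p\ge n/2$. Then $\lambda_{p+1}\le\mathrm E\|X\|^2/\nu$, so $\mathcal B_n$ contains the whole ball $\|\beta\|^2\le R/\mathrm E\|X\|^2$.

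## 3 Lower bounds

In this section we consider first all conditionally valid tests, and then tests based on residuals.

The *conditional size* of a test is the supremum of its conditional rejection probability over all predictor values and all $\beta\in S_p$, when the errors are independent $N(0,1)$ variables. By Theorem 2, the conditional size of the test in Theorem 3 tends to zero.

**Theorem 4** *Suppose that* C2 *and* C4 *hold and $\beta\in S_p$. Every test with conditional size at most $\alpha$ has power at most*

$$\alpha+\{1-\exp(-C\nu\delta_n^2)\}^{1/2},$$

*where $C$ depends only on $K$ and $\mathrm E\eta(X)^4$.*

**Remark 4** Theorems 3(c) and 4 identify $\nu^{-1/2}$ as the detection rate under C4. When $\eta=0$, the proof gives the bound with $C=1$ conditionally on any predictors, including the case $\nu=0$. Hence, for linearly independent curves and an unrestricted slope in $L^2([0,1])$, no conditionally valid test detects these heteroscedastic alternatives.

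Call a test *residual-based* if it depends on the data only through $(X_1,\dots,X_n,r)$. Any generalized distance covariance between predictors and least squares residuals is a function of these quantities.

**Theorem 5** *Suppose that $X$ is Gaussian and satisfies* C2*, and let $k\ge2$ be even. There is a pair $(X,U)$ satisfying* C3 *with the following properties.*

*(a) The moment $\mathrm E(U^j\mid X)$ is constant for $j<k$, but not for $j=k$.*

*(b) Let $\beta\in S_p$ and $\nu=o(n^{1-1/k})$. The total variation distance between the laws of $(X_1,\dots,X_n,r)$ under $Y=\langle X,\beta\rangle+U$ and under $H_0$ with $N(0,1)$ errors tends to zero.*

**Corollary 1** *Suppose that* C1 *and* C2 *hold, $p<n$ and $p\to\infty$. Call a sequence of tests omnibus if its conditional size tends to zero and its power tends to one under every alternative in* C3*, uniformly over $\mathcal B_n$.*

*(a) An omnibus sequence exists if and only if $n-p\to\infty$.*

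*(b) If $X$ is Gaussian, a residual-based omnibus sequence can exist only if $\log(n-p)/\log n\to1$.*

**Remark 5** The bound on the signal variance in Theorem 3 cannot be dropped. Give the coefficients of $\beta\in S_p$ a centered isotropic normal prior and let its variance tend to infinity, with $n$ fixed. Then $(I-M)\mathbf Y$ becomes uninformative in total variation. In the setting of Theorem 5, the smallest power of any test over $S_p$ therefore exceeds its largest size by at most $o(1)$.

## 4 Discussion

The joint hypothesis (2) can be tested when the residuals are asymptotically uncorrelated with the errors. Under C2, the residual degrees of freedom act as the sample size. Attaining this requires using the responses together with the residuals.

Several limitations remain. The critical value supplied by Theorem 2 is very conservative, and a sharper calibration would be needed for small samples. We make no claim about finite sample power. The power results require independent scores and do not cover empirical principal components. Theorem 4 concerns conditional validity, so a test that relies on knowledge of the predictor law may need fewer residual degrees of freedom. Finally, we have not shown that the exponent $1-1/k$ in Theorem 5 is sharp.

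## Appendix: technical proofs

A function $g$ of $(X,Y)$ is identified with the vector of its sample values $g_i$, and $\|g\|_q$ denotes its $L^q$ norm. For vectors with entries in a Hilbert space, $|g|^2=\sum_i\|g_i\|^2$. The Frobenius norm is $\|\cdot\|_F$. Constants $C$ may change from line to line.

**Proof of Theorem 1** Let $\varphi_x$ be the conditional characteristic function of $U$ given $X=x$, with derivative $\dot\varphi_x$. Then

$$D(t)=-\mathrm i\,\mathrm E\Big[\phi(X)e^{\mathrm it\{\mu(X)+\mu(X')\}}\{\dot\varphi_X(t)\varphi_{X'}(t)-\varphi_X(t)\dot\varphi_{X'}(t)\}\Big]. \tag{7}$$

This proves (a).

For (b), suppose that $\vartheta(\mu_n,U)\to0$ with $\mathrm E\mu_n(X)^2\le R$. By tightness, $(X,\mu_n(X))$ converges in law along a subsequence to some $(X,W)$. Put $\chi_x(t)=\mathrm E(e^{\mathrm itW}\mid X=x)$. For bounded continuous scalar $F$,

$$\mathrm E[F(X)e^{\mathrm it\mu_n(X)}]\to\mathrm E[F(X)\chi_X(t)].$$

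The law of $X$ is fixed, so this extends by $L^1$ approximation to all integrable $F$ with values in a separable Hilbert space. Hence (7) converges to

$$-\mathrm i\,\mathrm E\big[\phi(X)\chi_X(t)\{b_0(t)\dot\varphi_X(t)-b_1(t)\varphi_X(t)\}\big],$$

where $b_0=\mathrm E(\chi_X\varphi_X)$ and $b_1=\mathrm E(\chi_X\dot\varphi_X)$ are continuous.

By Fatou's lemma, this limit vanishes for almost every $t$. The scalar multiplying $\phi(X)$ has mean zero. Condition C1, Fubini's theorem and continuity in $t$ give, for almost every $x$,

$$\chi_x(t)\{b_0(t)\dot\varphi_x(t)-b_1(t)\varphi_x(t)\}=0\qquad\text{for all }t. \tag{8}$$

Since $\chi_x(0)=b_0(0)=1$, we have $\varphi_x(t)=\exp\int_0^t(b_1/b_0)$ in a neighborhood of zero, which may depend on $x$. Outside a null set, any two of the $\varphi_x$ therefore agree near zero. The exponential moment makes them real analytic, so they agree everywhere. Thus $U\perp X$, a contradiction. □

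For the next proofs, let $\mathcal K=L^2(w;\mathbb C\oplus\mathcal H)$, regarded as a real Hilbert space. Define $G=G(X,Y)\in\mathcal K$ by

$$G(t)=e^{\mathrm itY}(1,\phi(X)),$$

so that $\|G(t)\|^2=2$ and $V_n=1+|MG|^2/\nu$. For $y\in\mathbb R^n$, put

$$A(y)=\frac1\nu\sum_i(My)_iG_i,\qquad B=\frac1\nu\sum_i\gamma_iG_i.$$

The map $[(a,f),(b,g)]=bf-ag$ on $\mathbb C\oplus\mathcal H$ is complex bilinear and alternating. Pointwise in $t$,

$$D_n=[A(\mathbf Y),B],\qquad D=[\mathrm E(UG),\mathrm EG].$$

The Cauchy–Schwarz and triangle inequalities give

$$\|[u,u']\|\le\|u\|\|u'\|,\qquad \|B(t)\|\le\sqrt2,\qquad \|A(y)\|\le|My|\,|MG|/\nu. \tag{9}$$

**Lemma 1** *Condition on the predictors. Suppose that the pairs $(\varepsilon_i,G_i)$ are independent, $\mathrm E\varepsilon_i=0$ and $\mathrm E\varepsilon_i^2\le\sigma^2$. Put $\bar G_i=\mathrm EG_i$ and $Q=|M\bar G|^2$. Then $\bar A:=\mathrm EA(\varepsilon)=\nu^{-1}\sum_i\gamma_i\mathrm E(\varepsilon_iG_i)$, and*

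$$\mathrm E\|A(\varepsilon)-\bar A\|^2\le\sigma^2(2Q+16\nu)/\nu^2.$$

*Proof* With $\tilde G_i=G_i-\bar G_i$,

$$\nu A(\varepsilon)=\sum_j\varepsilon_j(M\bar G)_j+\sum_i\gamma_i\varepsilon_i\tilde G_i+\sum_{i\ne j}M_{ij}\varepsilon_j\tilde G_i.$$

Only the second sum has a nonzero mean. We have $\|\tilde G_i\|^2\le8$ and $\mathrm E\|\tilde G_i\|^2\le2$. The variances of the three sums are therefore at most

$$\sigma^2Q,\qquad 8\sigma^2\sum_i\gamma_i^2,\qquad 4\sigma^2\sum_{i\ne j}M_{ij}^2.$$

The third sum is uncorrelated with the other two, and $\sum_{i,j}M_{ij}^2=\nu$. The bound follows. □

**Proof of Theorem 2** All expectations are conditional on the predictors.

*Step 1: Cancellation of the mean.* Let $\bar B=\mathrm EB$. Under $H_0$, both $\bar A(t)$ and $\bar B(t)$ are scalar multiples of $\sum_i\gamma_ie^{\mathrm it\mu_i}(1,\phi(X_i))$. Hence $[\bar A,\bar B]=0$, and

$$D^0:=[A(\varepsilon),B]=[A(\varepsilon)-\bar A,B]+[\bar A,B-\bar B].$$

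Moreover, $\|\bar A(t)\|\le\sqrt2\sigma$ and $\mathrm E\|B-\bar B\|^2\le2/\nu$. Lemma 1 and (9) yield

$$\nu\,\mathrm E\|D^0\|^2\le8\sigma^2(9+Q/\nu),\qquad \nu T_n\le2\nu\|D^0\|^2+4|M\mu|^2V_n.$$

*Step 2: The normalizing factors.* The variable $|M\tilde G|^2$ has mean at most $2\nu$ and variance at most $C\sum_{i,j}M_{ij}^2=C\nu$. The variable $|r|^2$ has mean $\nu\sigma^2+|M\mu|^2$ and variance at most $C\kappa\sigma^2(\nu\sigma^2+|M\mu|^2)$. By Chebyshev's inequality, with probability at least $1-C\kappa/\nu$,

$$|M\tilde G|^2\le3\nu\qquad\text{and}\qquad\hat\sigma^2\ge\sigma^2/2.$$

On this event $Q\le2|MG|^2+6\nu$, so $9+Q/\nu\le15V_n$. Therefore

$$\frac{\nu T_n}{\hat\sigma^2V_n}\le\frac{60\nu\|D^0\|^2}{\sigma^2(9+Q/\nu)}+\frac{8|M\mu|^2}{\sigma^2}.$$

The first term has mean at most 480. Markov's inequality completes the proof. □

The next lemma controls $M$ on nonlinear functions of the same predictors from which $M$ is built. Let $\Pi$ be the $L^2$ projection onto the closed span of all the $\xi_j$.

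**Lemma 2** *Suppose that* C2 *holds. Then $\nu=n-p$ almost surely. For every function $g$ of $(X,Y)$ with values in a separable Hilbert space, and a constant $C$ depending only on $K$:*

*(a) $\mathrm E|Mg|^2\le C\nu\|g\|_4^2$.*

*(b) $\mathrm E\big\|\nu^{-1}\sum_i\gamma_ig_i-\mathrm Eg\big\|\le C\nu^{-1/2}\|g\|_4$.*

*(c) If $p,\nu\to\infty$ and $f,g\in L^4$ are fixed real functions of $X$, then $\nu^{-1}f^\top Mg\to\mathrm E[(f-\Pi f)g]$ in probability.*

*Proof* It suffices to prove (a) and (b) for real $g$. For the general case, take an orthonormal basis $(u_l)$ and independent standard normal variables $\zeta_l$. Apply the real case to $\sum_{l\le L}\zeta_l\langle g,u_l\rangle$, average over the $\zeta_l$, and let $L\to\infty$.

*Step 1: Removing one column.* Let $\mathcal F_j$ be generated by the first $j$ scores of all observations, and write $\mathrm E_j$ for the corresponding conditional expectation. Let $M_j$ project out the first $j$ score columns, so that $M_0=I$ and $M_p=M$.

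Fix $j<p$. Write $N=M_j$ and $d=n-j\ge2$, let $z$ be the next score column, and put $s=z^\top Nz$. The entries of $z$ are independent and atomless, so $s>0$ almost surely. By induction $N$ has rank $d$, and

$$M_{j+1}=N-Nzz^\top N/s.$$

Whittle's (1960) inequality states that $\mathrm E|z^\top Jz-\operatorname{tr}J|^4\le C\|J\|_F^4$ for fixed symmetric $J$ and independent standardized entries with bounded eighth moments. Thus $\mathrm E_j(s-d)^4\le Cd^2$, and $s<d/2$ has conditional probability at most $C/d^2$.

For an $\mathcal F_j$-measurable unit vector $u$ in the range of $N$, let $\theta=(u^\top z)^2/s\in[0,1]$. We have

$$\theta\le2(u^\top z)^2/d+1\{s<d/2\},\qquad \theta-(u^\top z)^2/d=\theta(1-s/d).$$

Consequently,

$$\mathrm E_j\theta^2\le Cd^{-2},\qquad|\mathrm E_j\theta-d^{-1}|\le Cd^{-3/2}. \tag{10}$$

For an $\mathcal F_j$-measurable vector $y$, put $\Theta_j(y)=|M_jy|^2/(n-j)$. Taking $u$ along $Ny$ gives $\Theta_{j+1}(y)=\rho\,\Theta_j(y)$, where $\rho=(1-\theta)d/(d-1)\in[0,2]$. By (10), $\rho-1$ has conditional mean $O(d^{-3/2})$ and second moment $O(d^{-2})$. Therefore

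$$\mathrm E_j\Theta_{j+1}(y)^l=\{1+O(d^{-3/2})\}\,\Theta_j(y)^l,\qquad l=1,\dots,5, \tag{11}$$

with nonrandom constants.

Let $\pi_{ji}=(M_j)_{ii}/(n-j)$. These weights sum to one over $i$, and $\pi_{0i}=1/n$. Apply (11) to a coordinate vector with $l=5$. Since $\sum d^{-3/2}<\infty$, the maximal inequality for nonnegative supermartingales gives $\mathrm P(\max_jn\pi_{ji}>x)\le Cx^{-5}$. Hence $\|\max_jn\pi_{ji}\|_4\le C$.

Put $g^j=\mathrm E(g\mid\xi_1,\dots,\xi_j)$ for $j\le p$, $g^{p+1}=g$, and $\Delta^j=g^{j+1}-g^j$. Burkholder's (1973) inequality gives $\|\sum_j(\Delta^j)^2\|_2\le C\|g\|_4^2$. By Cauchy–Schwarz,

$$\mathrm E\sum_{j,i}\pi_{ji}(\Delta_i^j)^2+n\,\mathrm E\sum_{j,i}\pi_{ji}^2(\Delta_i^j)^2+\max_{j\le p}\mathrm E\sum_i\pi_{ji}(g_i^j)^2\le C\|g\|_4^2. \tag{12}$$

Given $\mathcal F_j$, the pairs $(z_i,\Delta_i^j)$ are centered and independent over $i$. Write $\tau_{ji}^2=\mathrm E_j(\Delta_i^j)^2$.

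*Step 2: Proof of (a).* Put $y=Ng^j$ and $x=z^\top y/d$. Since $M_{j+1}z=0$,

$$|M_{j+1}g^{j+1}|^2\le|y-xNz+N\Delta^j|^2.$$

Expanding the fourth moments gives $\mathrm E_j[(z^\top y)^2s]\le(d+C)|y|^2$. Thus

$$\mathrm E_j|y-xNz|^2\le(1-d^{-1}+Cd^{-2})|y|^2,\qquad \mathrm E_j|N\Delta^j|^2=\sum_iN_{ii}\tau_{ji}^2.$$

The cross term has conditional mean

$$-\frac2d\sum_iy_iN_{ii}\,\mathrm E_j(z_i^2\Delta_i^j)\le\frac{C|y|^2}{d^2}+\sum_iN_{ii}\tau_{ji}^2.$$

After division by $d-1$,

$$\mathrm E_j\Theta_{j+1}(g^{j+1})\le(1+Cd^{-2})\Theta_j(g^j)+4\sum_i\pi_{ji}\tau_{ji}^2.$$

Also $\Theta_0(g^0)=(\mathrm Eg)^2$ and $\mathrm E_p|Mg|^2/\nu=\Theta_p(g^p)+\sum_i\pi_{pi}\tau_{pi}^2$. Iteration and (12) prove (a).

*Step 3: Proof of (b).* At step $j$, let $\omega_i=(Nz)_i^2/s$. Then $\pi_{j+1,i}-\pi_{ji}=(\pi_{ji}-\omega_i)/(d-1)$, and (10) gives $\mathrm E_j\omega_i^2\le C\pi_{ji}^2$. Telescoping yields

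$$\sum_i\pi_{pi}g_i-\mathrm Eg=\sum_{j\le p}\sum_i\pi_{ji}\Delta_i^j+\sum_{j<p}\frac{R_j}{n-j-1},\qquad R_j=\sum_i(\pi_{ji}-\omega_i)g_i^{j+1}.$$

The terms of the double sum are orthogonal. By (12), its second moment is at most $C\|g\|_4^2/n$. Next,

$$R_j=\sum_i(\pi_{ji}-\omega_i)\Delta_i^j+\frac1d\sum_i\{N_{ii}-(Nz)_i^2\}g_i^j+\frac{s-d}{d}\sum_i\omega_ig_i^j.$$

Up to sign, the middle sum is a centered quadratic form in $z$ with matrix $N\operatorname{diag}(g^j)N$. The squared Frobenius norm of this matrix is at most $\sum_iN_{ii}(g_i^j)^2$. Using Cauchy–Schwarz for the other two terms,

$$\mathrm E_j|R_j|\le C\Big(\sum_i\pi_{ji}\tau_{ji}^2\Big)^{1/2}+Cd^{-1/2}\Big(\sum_i\pi_{ji}(g_i^j)^2\Big)^{1/2}.$$

Now $\sum_{d>\nu}d^{-2}\le\nu^{-1}$ and $\sum_{d>\nu}d^{-3/2}\le2\nu^{-1/2}$. Cauchy–Schwarz over $j$ and (12) prove (b).

*Step 4: Proof of (c).* Fix $q$. The law of large numbers gives $\Theta_q(f^q)\to\|f^q-\Pi f^q\|_2^2$, because $f^q$ is uncorrelated with $\xi_j$ for $j>q$. Applying (11) with $l=1,2$ and $y=f^q$ gives, for large $n$,

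$$\mathrm E_q\{\Theta_p(f^q)-\Theta_q(f^q)\}^2\le C\nu^{-1/2}\Theta_q(f^q)^2.$$

Thus $|Mf^q|^2/\nu$ has the same limit in probability. The scores determine $X$, so $f^q\to f$ in $L^4$. Part (a) applied to $f-f^q$ now shows that $|Mf|^2/\nu\to\|f-\Pi f\|_2^2$ in probability. Polarization proves (c). □

**Proof of Theorem 3** Take any sequence $\beta_n\in\mathcal B_n$ and let $\mu=\langle X,\beta_n\rangle$. Every continuous linear functional of $X$ lies in the closed span of the $\xi_j$. On this span the $L^4$ and $L^2$ norms are equivalent, by independence. Since $M$ annihilates the signals of slopes in $S_p$, Lemma 2(a) gives $\mathrm E|M\mu|^2\le CR$. Part (a) follows from Theorem 2.

For (b) and (c), write $U=\delta\eta(X)+\varepsilon$ with $\mathrm E(\varepsilon\mid X)=0$. In (b), take $\delta=1$ and $\eta=\mathrm E(U\mid X)$. In (c), take $\delta=\delta_n$. In both cases $\nu^{-1/2}=o(\delta)$. By Lemma 2(a), $\hat\sigma^2$ and $V_n$ are $O_p(1)$. It is therefore enough to show that $T_n/\delta^2$ exceeds a positive constant with probability tending to one.

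*Step 1: Approximation.* We claim that, in $\mathcal K$,

$$A(\mu)=o_p(\delta),\qquad B=\mathrm EG+o_p(\delta),\qquad A(\varepsilon)=\mathrm E(\varepsilon G)+o_p(\delta). \tag{13}$$

The first two relations follow from (9) and Lemma 2.

Suppose that $\mathrm E(\varepsilon^2\mid X)$ is bounded. Jensen's inequality gives $\mathrm EQ\le\mathrm E|MG|^2\le C\nu$. Lemma 1, together with Lemma 2(b) for $g=\mathrm E(\varepsilon G\mid X)$, gives the third relation with error $O_p(\nu^{-1/2})$. This covers (c).

In (b), apply the same argument to $\varepsilon^L=\varepsilon1\{\mathrm E(\varepsilon^2\mid X)\le L\}$, leaving $G$ unchanged. By (9) and Lemma 2(a),

$$\mathrm E\|A(\varepsilon-\varepsilon^L)\|+\|\mathrm E[(\varepsilon-\varepsilon^L)G]\|\le C\|\varepsilon-\varepsilon^L\|_4.$$

The right side does not depend on $n$ and tends to zero as $L\to\infty$. This proves (13).

*Step 2: A nonlinear mean.* Suppose that $\eta\ne0$. By C1, $f=\mathrm E[\eta(X)\phi(X)]$ is a nonzero element of $\mathcal H$. It is a bounded function, and $\mathrm E[\eta(X)f(X)]=\|f\|_{\mathcal H}^2$.

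Since $w$ has an atom at zero, (13) also holds at $t=0$, where $\mathrm E(\varepsilon G)$ vanishes. Hence

$$\frac{\langle D_n(0),f\rangle}{\delta}=\frac{\eta^\top Mf}{\nu}-\frac{\eta^\top M\mathbf 1}{\nu}\cdot\frac{\sum_i\gamma_if(X_i)}{\nu}+o_p(1).$$

We have $\Pi\eta=0$ and $\mathrm E\eta=0$. By Lemma 2(c), the right side converges in probability to $\|f\|_{\mathcal H}^2>0$. This suffices, since $T_n\ge\|D_n(0)\|^2/2$.

*Step 3: A linear mean.* If $\eta=0$, then (9) and (13) give

$$T_n^{1/2}=\vartheta(\mu,U)^{1/2}+o_p(\delta).$$

Theorem 1(b) now proves (b).

In (c), $\varphi_x(t)=\exp[-t^2\{1+\delta v(x)\}/2]$, and (7) becomes

$$D(t)/\delta=\mathrm it\,\mathrm E\big[\phi(X)e^{\mathrm it\{\mu(X)+\mu(X')\}}\varphi_X(t)\varphi_{X'}(t)\{v(X)-v(X')\}\big].$$

Suppose that $\vartheta/\delta^2\to0$ along a subsequence. We may assume that $\delta_n$ converges, so that $\varphi_x(t)$ converges uniformly in $x$. The argument leading to (8), applied with the limiting $\varphi_x$, gives

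$$t\,\chi_x(t)\varphi_x(t)\big\{v(x)b_0(t)-\mathrm E[v(X)\chi_X(t)\varphi_X(t)]\big\}=0$$

for almost every $x$ and all $t$. Dividing by $t$ and letting $t\to0$ yields $v(x)=\mathrm Ev(X)$. This contradicts C4. □

**Proof of Theorem 4** Condition on the predictors. Write $\delta=\delta_n$, $H=I-M$ and $\Lambda=\operatorname{diag}(v(X_i))$. Under the alternative, $\mathbf Y$ has law

$$P_1=N(\mu+\delta\eta,\Sigma_1),\qquad\Sigma_1=I+\delta\Lambda.$$

Compare this with

$$P_0=N(\mu+\delta H\eta,\Sigma_0),\qquad\Sigma_0=I+\delta H\Lambda H.$$

A vector with law $P_0$ is the sum of a standard normal vector and an independent random vector in the column space of the design. Thus $P_0$ is a mixture of null laws with slopes in $S_p$. Its rejection probability is at most $\alpha$.

Let $x_1,\dots,x_n$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Both covariance matrices lie between $I$ and $2I$. Hence $x_l\ge-1/2$, which implies $x_l-\log(1+x_l)\le x_l^2$. Moreover,

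$$\sum_lx_l^2\le\|\Sigma_1-\Sigma_0\|_F^2=\delta^2\big(\|M\Lambda\|_F^2+\|H\Lambda M\|_F^2\big)\le2\delta^2\nu.$$

The formula for the Gaussian Kullback–Leibler divergence gives

$$\mathrm{KL}(P_1,P_0)\le\delta^2(\nu+|M\eta|^2/2).$$

By Lemma 2(a), its expectation is at most $C\nu\delta^2$. The total variation distance is at most $(1-e^{-\mathrm{KL}})^{1/2}$ by the Bretagnolle–Huber inequality (Tsybakov 2009, Sect. 2.4). This bound is concave in $\mathrm{KL}$, so Jensen's inequality completes the proof. □

**Proof of Theorem 5** We use the second moment method (Ingster and Suslina 2003).

*Step 1: The alternative.* Let $f_0$ be the standard normal density and $L_k$ the Legendre polynomial of degree $k$. Let $\psi$ be a positive multiple of $L_k1_{[-1,1]}/f_0$, with $\tau=\sup|\psi|\le1$ to be chosen. Then $\psi$ is even. In $L^2(f_0)$ it is orthogonal to all polynomials of degree below $k$, but not to $u^k$.

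Put $a(X)=\operatorname{sign}\xi_1$, and let $U$ have conditional density

$$f_0(u)\{1+a(X)\psi(u)\}.$$

This pair satisfies C3 and property (a).

*Step 2: The second moment.* Under both hypotheses, $r$ is $M$ applied to the error vector. Given the predictors, its likelihood ratio is

$$\mathcal L=\mathrm E\Big[\prod_i\{1+a(X_i)\psi(Z_i)\}\ \Big|\ MZ\Big],\qquad Z\sim N(0,I_n).$$

Let $Z'=MZ+(I-M)Z''$, where $Z''$ is an independent copy of $Z$. For $S\subset\{1,\dots,n\}$, write $a_S=\prod_{i\in S}a(X_i)$ and $\psi_S(Z)=\prod_{i\in S}\psi(Z_i)$. Conditionally on the predictors,

$$\mathrm E\mathcal L^2=\sum_{S,T}a_Sa_T\,J_{S,T}(M),\qquad J_{S,T}(M)=\mathrm E[\psi_S(Z)\psi_T(Z')].$$

Multiply the $X_i$ by independent random signs. This preserves their joint law, multiplies each $a(X_i)$ by its sign, and conjugates $M$ by the diagonal sign matrix. Since $\psi$ is even, $J_{S,T}(M)$ is unchanged. Averaging over the signs removes all terms with $S\ne T$. Unconditionally, therefore,

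$$\mathrm E\mathcal L^2-1=\sum_{S\ne\emptyset}\mathrm EJ_{S,S}(M). \tag{14}$$

*Step 3: Bounding each term.* Let $|S|=s$. The function $\psi_S$ is orthogonal to all polynomials of total degree below $ks$, and this property is preserved by rotations. The standard normal vectors $Z_S$ and $Z'_S$ have cross-covariance $M_{SS}$. Diagonalize this matrix and expand $\psi_S$ in Hermite polynomials. Mehler's formula gives

$$J_{S,S}(M)\le\tau^{2s}\|M_{SS}\|_{\mathrm{op}}^{ks}.$$

The score matrix has independent standard normal entries. For a fixed unit vector $u$, the variable $u^\top Mu$ thus has the beta law with parameters $\nu/2$ and $p/2$. For integers $q\ge1$,

$$\mathrm E(u^\top Mu)^q=\prod_{j=0}^{q-1}\frac{\nu+2j}{n+2j}\le\Big(\frac{\nu+2q}{n}\Big)^q.$$

The unit sphere of $\mathbb R^S$ has a $1/4$-net with at most $9^s$ points. The norm $\|M_{SS}\|_{\mathrm{op}}$ is at most twice the maximum of $u^\top Mu$ over this net. Hence

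$$\mathrm EJ_{S,S}(M)\le(9\tau^2)^s\{2(\nu+2ks)/n\}^{ks}.$$

*Step 4: Summation.* Since $\binom ns\le(en/s)^s$, (14) is at most

$$\sum_{s=1}^n\Big[C_k\tau^2\Big\{\frac{\nu^k}{n^{k-1}}+\Big(\frac sn\Big)^{k-1}\Big\}\Big]^s,$$

where $C_k$ depends only on $k$. Fix $\tau>0$ with $C_k\tau^2\le1/4$. For large $n$, the $s$th term is at most $2^{-s}$, and it tends to zero for each fixed $s$. Dominated convergence gives $\mathrm E\mathcal L^2\to1$. The total variation distance is $\mathrm E|\mathcal L-1|/2$, so it tends to zero. □

**Proof of Corollary 1** If $\nu\to\infty$, apply Theorems 2 and 3 with $c_n=(n-p)^{1/2}$. If $\nu$ is bounded along a subsequence, apply Theorem 4 with $\beta=0$, $\eta=0$, $\delta_n=1$ and a nonconstant $v$. This alternative satisfies C3, and the power stays away from one along that subsequence. This proves (a).

If $\log\nu/\log n$ does not tend to one, then $\nu=o(n^{1-1/k})$ along a subsequence for some even $k$. Theorem 5 with $\beta=0$ proves (b). □
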